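\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}
\usepackage[pdfpagemode=UseNone,pdfstartview=FitH]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Do}{do}

\title{Short proofs of confidence bounds for causal effects\\
  in sequential decision making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give simpler proofs, in stronger forms, of Vovk and Wang's theorems
  on confidence intervals for causal effects.
  Their main result concerns the back-door criterion
  with decisions that may depend on the past.
  We obtain it by writing the estimation error as the error of one sample mean
  plus a convex combination of errors within strata.
  Neither interval arithmetic nor confidence intervals
  for the covariate probabilities are needed,
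  and the resulting intervals are narrower.
  The necessity of the iterated logarithm term is proved directly
  at a fixed horizon, by applying the Cauchy--Schwarz inequality
  to a family of disjoint events.
\end{abstract}

\section{Introduction}

Observations of a causal system stop being IID
(independent and identically distributed)
as soon as a decision maker starts reacting to them.
Asymptotic results for this situation appear in \cite{Vovk:1996},
and Vovk and Wang \cite{VW} have recently found finite-sample ones.
Their main result \cite[Theorem~3]{VW} is a confidence interval
for a back-door causal effect that is valid for every strategy of the decision maker.
They prove it by enclosing each probability in the back-door formula in an interval
and propagating these intervals through the formula.
This takes a lemma on products of intervals
and an induction over polynomial expressions.
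They also show \cite[Theorem~6]{VW} that the iterated logarithm in the width
cannot be removed, by a compactness argument
leading to a lower bound of Duchi and Haque \cite{DH}.
In this paper we prove all five theorems of \cite{VW} without these tools.
The only results we quote are Hoeffding's inequality
and the soundness of $d$-separation.

Section~\ref{sec:effect} fixes the notation
and states the identity behind the upper bounds.
The causal effect is the expectation of a $[0,1]$-valued function of the covariates.
So we need only one sample mean of the covariates to be accurate,
rather than each of their empirical probabilities.
This sample mean is familiar as the average effect
conditional on the sample covariates (see, e.g., \cite{Imbens}).

Section~\ref{sec:IID} treats IID data,
Sect.~\ref{sec:core} contains the main theorem,
and Sect.~\ref{sec:anytime} gives its anytime-valid version.
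The estimators are those of \cite{VW}.
We also keep their union bound over sample sizes $2^k$,
which follows \cite{Voracek} and is a classical device
(see \cite{Howard} for its history).
For stratum-wise confidence sequences combined with externally given weights,
see \cite{Hait}.

Section~\ref{sec:necessity} is about the lower bound.
Bounds of this kind originate with Farrell \cite{Farrell}.
The proof in \cite{DH} uses a Cantor set of parameters, a sequence of tests,
and Kullback--Leibler bounds for conditioned distributions,
and it ends, as ours does, with the harmonic series.
Our argument is closer to Chen and Li's \cite{ChenLi} for sequential tests
(see also \cite{ARR}),
from which comes the idea of weighing disjoint events, one for each scale,
under a single reference measure.
The point here is that the coverage events themselves are disjoint.
Section~\ref{sec:conclusion} mentions some remaining questions,
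and the proofs are in the two appendices.

\section{Causal effect}
\label{sec:effect}

Let $G$ be a directed acyclic graph whose vertices are variables with finite domains.
Let $P$ be a positive probability measure that factorizes according to $G$:
it is the product, over the vertices,
of the conditional probabilities of each vertex given its parents.
Let $X$, $Y$, and $Z$ be disjoint non-empty sets of vertices.
We treat them as vector variables with domains
$\mathbf{X}$, $\mathbf{Y}$, and $\mathbf{Z}$,
and write $P(z)$ for $P(Z=z)$, etc.
Throughout, $\tilde x\in\mathbf{X}$, $y\in\mathbf{Y}$,
and $\delta\in(0,1)$ are fixed.

A path is \emph{blocked} by $Z$ if it has a non-collider in $Z$,
or a collider that is outside $Z$ and has no descendant in $Z$.
The \emph{back-door criterion} \cite[Definition~3.3.1]{Pearl} has two conditions:
\begin{itemize}
\item
  $Z$ contains no descendant of a vertex of $X$;
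\item
  $Z$ blocks each path from a vertex of $X$ to a vertex of $Y$
  whose first edge points into its initial vertex.
\end{itemize}
Under this criterion the causal effect $P(y\mid\Do(\tilde x))$ is
\begin{equation}\label{eq:back}
  \theta:=\sum_z P(z)q(z),
  \qquad\text{where}\quad
  q(z):=P(y\mid\tilde x,z).
\end{equation}
Under the front-door criterion \cite[Definition~3.3.3]{Pearl},
whose conditions play no role below, the causal effect is
\begin{equation}\label{eq:front}
  \sum_{x,z}P(x)P(z\mid\tilde x)P(y\mid x,z).
\end{equation}

The observation at step $n$ is $(X_n,Y_n,Z_n)$.
We write $\#_m\tilde xz$ for the number of $n\le m$ with $(X_n,Z_n)=(\tilde x,z)$,
and similarly for other lists of values.
Put $\hat p_m(z):=\#_mz/m$.
The index $m$ may be dropped when it equals the horizon $N$.
Since $\sum_z\hat p_m(z)q(z)=\frac1m\sum_{n=1}^m q(Z_n)$,
any estimate $g$ of the function $q$ satisfies
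\begin{equation}\label{eq:key}
  \sum_z\hat p_m(z)g(z)-\theta
  =
  \left(\frac1m\sum_{n=1}^m q(Z_n)-\theta\right)
  +
  \sum_z\hat p_m(z)\bigl(g(z)-q(z)\bigr).
\end{equation}
Each back-door half-width below has two terms,
which bound the two terms of \eqref{eq:key}.

\section{The IID setting}
\label{sec:IID}

In this section the $N$ observations are drawn independently from $P$.
A hat denotes an empirical frequency;
e.g., $\hat q(z):=\hat p(y\mid\tilde x,z):=\#\tilde xyz/\#\tilde xz$.
A half-width with a zero count in a denominator is infinite.
Theorems~\ref{thm:IID-back}--\ref{thm:anytime} carry the same numbers
as their counterparts in \cite{VW} and are proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:IID-back}
  With probability at least $1-\delta$,
  \[
    \left|\sum_z\hat p(z)\hat q(z)-\theta\right|
    \le
    \sqrt{\frac12\ln\frac4\delta}
    \left(
      \frac1{\sqrt N}+\sqrt{\sum_z\frac{\hat p(z)^2}{\#\tilde xz}}
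    \right).
  \]
\end{theorem}

The last square root is at most $\sum_z(\#\tilde xz)^{-1/2}$.
So this implies \cite[Theorem~1]{VW}, where the half-width is
$\sqrt{\frac12\ln\frac{4|\mathbf{Z}|}{\delta}}
\bigl(|\mathbf{Z}|N^{-1/2}+\sum_z(\#\tilde xz)^{-1/2}\bigr)$.

\begin{theorem}\label{thm:IID-front}
  With probability at least $1-\delta$,
  the estimate $\sum_{x,z}\hat p(x)\hat p(z\mid\tilde x)\hat p(y\mid x,z)$
  differs from \eqref{eq:front} by at most
  \[
    \sqrt{\frac12\ln\frac6\delta}
    \left(
      \frac1{\sqrt N}+\frac1{\sqrt{\#\tilde x}}
      +\sqrt{\sum_{x,z}\frac{\hat p(x)^2\,\hat p(z\mid\tilde x)^2}{\#xz}}
    \right).
  \]
\end{theorem}

This implies \cite[Theorem~2]{VW}.
There the constant $6$ is replaced by
$2(|\mathbf{X}||\mathbf{Z}|+|\mathbf{X}|+|\mathbf{Z}|)\ge6$,
the first two summands are multiplied by $|\mathbf{X}||\mathbf{Z}|$ and $|\mathbf{Z}|$,
respectively, and the third is replaced by $\sum_{x,z}(\#xz)^{-1/2}$.

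\section{The adaptive setting with a fixed horizon}
\label{sec:core}

We now let $X$ depend on the past;
this is called the \emph{strong interpretation} in \cite{VW}.
A \emph{history} $h$ lists the values of all variables of $G$
at the steps made so far.
Given $h$, the next step has a distribution $P_h$ that factorizes according to $G$.
The factors of the vertices outside $X$ are the same as in $P$.
The factors of the vertices in $X$ are arbitrary,
need not be positive, and may depend on $h$.
We write $\P$ for the distribution of the whole process,
which we may assume to continue for ever.

For $m\ge1$, let $\llfloor m\rrfloor:=2^{\lfloor\log_2m\rfloor}$.
The \emph{$z$-record} is the finite or infinite sequence of the bits $1_{\{Y_n=y\}}$
at the successive steps $n$ with $(X_n,Z_n)=(\tilde x,z)$.
Let $\check q_N(z)$ be the mean of its first $\llfloor\#_N\tilde xz\rrfloor$ bits,
or $0$ if $\#_N\tilde xz=0$.
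This is the estimator \cite[(11)]{VW}.
Put $\alpha:=\delta/(|\mathbf{Z}|+1)$, $r(0):=r(1):=1$, and
\begin{equation}\label{eq:r}
  r(m):=\sqrt{\frac{2\ln k+\ln\frac{3.3}{\alpha}}{2\cdot2^k}}
  \qquad\text{if }\llfloor m\rrfloor=2^k,\ k\ge1.
\end{equation}

\begin{theorem}\label{thm:core}
  Assume the back-door criterion and the strong interpretation, and fix $N$.
  With probability at least $1-\delta$,
  \begin{equation}\label{eq:core}
    \left|\sum_z\hat p(z)\check q_N(z)-\theta\right|
    \le
    \sqrt{\frac{\ln\frac2\alpha}{2N}}
    +\sum_z\hat p(z)\,r(\#\tilde xz).
  \end{equation}
\end{theorem}

The interval of \cite[Theorem~3]{VW} has the same midpoint and the half-width
\begin{equation}\label{eq:VW}
  |\mathbf{Z}|\sqrt{\frac{\ln\frac{4|\mathbf{Z}|}{\delta}}{2N}}
  +\sum_z R(\#\tilde xz),
\end{equation}
where $R$ is given by \eqref{eq:r}
with $6.6|\mathbf{Z}|/\delta$ in place of $3.3/\alpha$,
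and $R(0)=R(1)=\infty$.
Since $1/\alpha\le2|\mathbf{Z}|/\delta$ and $\hat p(z)\le1$,
the bound \eqref{eq:core} is at most \eqref{eq:VW} term by term.
When the counts $\#\tilde xz$ are equal,
it is smaller by a factor of at least $|\mathbf{Z}|$.
For $|\mathbf{Z}|=2$ we have $2/\alpha=6/\delta$ and $3.3/\alpha<10/\delta$,
so the refinement for binary variables \cite[(14)]{VW}
needs no separate argument.

\section{The anytime-valid adaptive setting}
\label{sec:anytime}

To cover all horizons at once,
the covariate frequencies are also updated only at powers of two.

\begin{theorem}\label{thm:anytime}
  Assume the back-door criterion and the strong interpretation.
  With probability at least $1-\delta$, for all $N\ge1$ simultaneously,
  \[
    \left|\sum_z\hat p_{\llfloor N\rrfloor}(z)\check q_N(z)-\theta\right|
    \le
    r(N)+\sum_z\hat p_{\llfloor N\rrfloor}(z)\,r(\#_N\tilde xz).
  \]
\end{theorem}

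The confidence sequence of \cite[Theorem~4]{VW} has the same midpoints
and the half-widths $|\mathbf{Z}|R(N)+\sum_zR(\#_N\tilde xz)$.
That theorem and its binary refinement follow by the comparison just made.

\section{The necessity of the iterated logarithm term}
\label{sec:necessity}

For the lower bound we drop $Z$, so that $\theta=P(y\mid\tilde x)$;
each of $X$ and $Y$ has at least two values.
A \emph{confidence estimator} $C_N$ assigns a subinterval of $[0,1]$
to each element of $(\mathbf{X}\times\mathbf{Y})^N$.
It must cover $\theta$ with probability at least $1-\delta$
for every conditional distribution of $Y$ given $X$
and every way of choosing $X_n$ from the past.
As in \cite[Sect.~6]{VW}, these need not be positive,
and $\delta$ may be arbitrarily close to $1$.

\begin{theorem}\label{thm:necessity}
  Let $f:\{0,1,\dots\}\to(0,\infty)$ satisfy
  \begin{equation}\label{eq:f}
    \limsup_{n\to\infty}f(n)\sqrt{\frac{n}{\ln\ln n}}<\frac14.
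  \end{equation}
  For all sufficiently large $N$,
  every confidence estimator $C_N$ outputs, on some data sequence,
  an interval longer than $f(\#\tilde x)$.
\end{theorem}

Theorem~6 of \cite{VW} is the case where the upper limit in \eqref{eq:f} is zero.
The proof is in Appendix~\ref{app:lower}.

\section{Conclusion}
\label{sec:conclusion}

The back-door intervals of \cite{VW} follow, with smaller widths,
from the identity \eqref{eq:key} and Hoeffding's inequality,
and the lower bound follows from the Cauchy--Schwarz inequality.
Two questions are not settled here:
\begin{itemize}
\item
  What is the best constant in \eqref{eq:f}?
  The value $1/4$ was chosen for ease of calculation.
\item
  Can Theorem~\ref{thm:IID-front} be carried over to the strong interpretation,
  as asked in \cite{VW}?
  Its proof below conditions on all the decisions,
  and this step relies on the IID assumption.
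\end{itemize}

\begin{thebibliography}{99}
\bibitem{ARR}
  Shubhada Agrawal, Ashwin Ram, and Aaditya Ramdas.
  On stopping times of power-one sequential tests: tight lower and upper bounds.
  arXiv:2504.19952, version of December 2026.
\bibitem{ChenLi}
  Lijie Chen and Jian Li.
  On the optimal sample complexity for best arm identification.
  arXiv:1511.03774, 2015.
\bibitem{Doob}
  Joseph L. Doob.
  Note on probability.
  \emph{Annals of Mathematics}, 37:363--367, 1936.
\bibitem{DH}
  John Duchi and Saminul Haque.
  An information-theoretic lower bound in time-uniform estimation.
  \emph{Proceedings of Machine Learning Research}, 247:1486--1500, 2024.
\bibitem{Farrell}
  Roger H. Farrell.
  Asymptotic behavior of expected sample size in certain one sided tests.
  \emph{Annals of Mathematical Statistics}, 35:36--72, 1964.
\bibitem{Hait}
  Subir Hait.
  Target-aware sequential inference: pooled versus stratified anytime-valid designs.
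  arXiv:2609.37873, 2026.
\bibitem{Hoeffding}
  Wassily Hoeffding.
  Probability inequalities for sums of bounded random variables.
  \emph{Journal of the American Statistical Association}, 58:13--30, 1963.
\bibitem{Howard}
  Steven R. Howard, Aaditya Ramdas, Jon McAuliffe, and Jasjeet Sekhon.
  Time-uniform, nonparametric, nonasymptotic confidence sequences.
  \emph{Annals of Statistics}, 49:1055--1080, 2021.
\bibitem{Imbens}
  Guido W. Imbens.
  Nonparametric estimation of average treatment effects under exogeneity: a review.
  \emph{Review of Economics and Statistics}, 86:4--29, 2004.
\bibitem{Pearl}
  Judea Pearl.
  \emph{Causality: Models, Reasoning, and Inference}.
  Cambridge University Press, second edition, 2009.
\bibitem{RR}
  Thomas S. Richardson and James M. Robins.
  Single world intervention graphs (SWIGs).
  Working Paper 128, Center for Statistics and the Social Sciences,
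  University of Washington, 2013.
\bibitem{Voracek}
  V\'aclav Vor\'a\v{c}ek.
  Treatment of statistical estimation problems in randomized smoothing
  for adversarial robustness.
  In \emph{NeurIPS}, 2024. arXiv:2406.17830.
\bibitem{Vovk:1996}
  Vladimir Vovk.
  Another semantics for Pearl's action calculus.
  In Alex Gammerman, editor, \emph{Computational Learning and Probabilistic Reasoning},
  pages 127--146. Wiley, 1996.
\bibitem{VW}
  Vladimir Vovk and Ruodu Wang.
  Confidence intervals for causal effects in sequential decision making.
  arXiv:2605.25687, version of June 2026.
\end{thebibliography}

\appendix
\section{Proofs for Sects.~\ref{sec:IID}--\ref{sec:anytime}}
\label{app:upper}

The two quoted results are as follows.
\begin{itemize}
\item
  \emph{Hoeffding's inequality} \cite[Theorem~2]{Hoeffding}.
  Let $S=\sum_{i=1}^m w_i\xi_i$,
  where the $w_i\ge0$ are constants
  and the $\xi_i$ are independent and $[0,1]$-valued.
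  For each level $\beta\in(0,1)$,
  \begin{equation}\label{eq:H}
    \P\left(
      |S-\E S|>\sqrt{\frac12\Bigl(\sum_iw_i^2\Bigr)\ln\frac2\beta}
    \right)
    \le\beta.
  \end{equation}
  For a mean of $m$ terms, $\sum_iw_i^2=1/m$.
\item
  \emph{Soundness of $d$-separation} \cite[Theorem~1.2.4]{Pearl}.
  If $Z$ blocks all paths between $X$ and $Y$ in a directed acyclic graph,
  then $X$ and $Y$ are conditionally independent given $Z$
  under every probability measure that factorizes according to that graph.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:IID-back}]
  Take $m=N$ and $g=\hat q$ in \eqref{eq:key}.
  The first term is a centred mean of $N$ independent $[0,1]$-valued variables.
  For the second, condition on all $(X_n,Z_n)$;
  we may assume that all $\#\tilde xz$ are positive.
  This term is then the centred sum of the independent bits $1_{\{Y_n=y\}}$
  over the steps with $X_n=\tilde x$,
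  where a step with $Z_n=z$ has weight $\hat p(z)/\#\tilde xz$.
  The squared weights add up to $\sum_z\hat p(z)^2/\#\tilde xz$.
  Apply \eqref{eq:H} at level $\delta/2$ to each term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:IID-front}]
  Let $S_0$ be \eqref{eq:front},
  and let $S_i$ result from replacing $P$ by $\hat p$ in its first $i$ factors,
  so that $S_3$ is the estimate.
  Conditionings that make the half-width infinite can be ignored.
  \begin{itemize}
  \item
    $S_1$ is the mean of the $N$ independent variables
    $\sum_zP(z\mid\tilde x)P(y\mid X_n,z)\in[0,1]$,
    and its expectation is $S_0$.
  \item
    Given all $X_n$, $S_2$ is the mean of the $\#\tilde x$ independent variables
    $\sum_x\hat p(x)P(y\mid x,Z_n)\in[0,1]$ with $X_n=\tilde x$,
    and its expectation is $S_1$.
  \item
    Given all $(X_n,Z_n)$, $S_3$ is the sum of the independent bits $1_{\{Y_n=y\}}$
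    with weight $\hat p(x)\hat p(z\mid\tilde x)/\#xz$ when $(X_n,Z_n)=(x,z)$,
    and its expectation is $S_2$.
  \end{itemize}
  Apply \eqref{eq:H} at level $\delta/3$ to each $S_i-S_{i-1}$ and add.
\end{proof}

For the adaptive setting we have to check that Hoeffding's inequality still applies.
This step is brief in \cite{VW}, and the next two lemmas carry it out in full.
The first holds by definition for the graph $Z\to X\to Y$, $Z\to Y$.
For a general graph we use the construction behind Rule~2 of Pearl's calculus
\cite[Sect.~3.4]{Pearl}, in the form of \cite{RR}.

\begin{lemma}\label{lem:invariance}
  Under the back-door criterion, for all $h$ and $z$,
  \[
    P_h(z)=P(z),
    \qquad
    P_h(\tilde x,y,z)=q(z)P_h(\tilde x,z).
  \]
\end{lemma}

\begin{proof}
  The distribution of $Z$ involves only the factors of $Z$ and its ancestors.
  None of these vertices is in $X$, which gives the first equality.

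  In each factor of $P_h$, set the parents belonging to $X$
  to their values in $\tilde x$.
  The new product $Q_h$ agrees with $P_h$ on the event $X=\tilde x$,
  and it factorizes according to the graph $G'$
  obtained by deleting the arrows leaving the vertices of $X$.
  These vertices have no children in $G'$,
  so summing them out removes their factors.
  Hence the distribution $Q$ of $(Y,Z)$ under $Q_h$
  is positive and does not depend on $h$.
  A path from $X$ to $Y$ in $G'$ starts with an arrow into its initial vertex,
  so $Z$ blocks it in $G$;
  it stays blocked in $G'$, as deleting arrows creates no descendants.
  By $d$-separation, $Q_h(\tilde x,y,z)=Q(y\mid z)Q_h(\tilde x,z)$, that is,
  $P_h(\tilde x,y,z)=Q(y\mid z)P_h(\tilde x,z)$.
  The same argument applied to $P$ shows that $Q(y\mid z)=q(z)$.
\end{proof}

The second lemma is Doob's optional skipping \cite{Doob},
stated as an inequality because a record may be finite.

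\begin{lemma}\label{lem:skip}
  Under the back-door criterion,
  the probability $\rho(w)$ that the $z$-record begins with a given word $w$
  of $a$ ones and $b$ zeros is at most $q(z)^a(1-q(z))^b$.
\end{lemma}

\begin{proof}
  Let $h$ range over the histories whose $z$-record is exactly $w$.
  Splitting according to the history just before the next bit is recorded,
  and using Lemma~\ref{lem:invariance}, we get
  \[
    \rho(w1)
    =\sum_h\P(h)P_h(\tilde x,y,z)
    =q(z)\sum_h\P(h)P_h(\tilde x,z)
    \le q(z)\rho(w),
  \]
  since the last sum is the probability that the record properly extends $w$.
  In the same way $\rho(w0)\le(1-q(z))\rho(w)$.
  Use induction on the length of $w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
  Take $m=N$ and $g=\check q_N$ in \eqref{eq:key}.
  By Lemma~\ref{lem:invariance},
  the variables $q(Z_n)\in[0,1]$ are IID with expectation $\theta$.
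  By \eqref{eq:H}, the first term of \eqref{eq:key}
  is at most $\sqrt{\ln(2/\alpha)/(2N)}$ in absolute value
  outside an event of probability at most $\alpha$.

  Fix $z$.
  Call a word of length $2^k$, $k\ge1$, \emph{bad}
  if its mean differs from $q(z)$ by more than $r(2^k)$.
  By \eqref{eq:H}, the bad words of length $2^k$
  have total probability at most $\alpha/(1.65k^2)$
  for IID bits with expectation $q(z)$.
  By Lemma~\ref{lem:skip}, the $z$-record therefore begins with a bad word
  with probability at most $\sum_k\alpha/(1.65k^2)<\alpha$,
  as $\pi^2/6<1.65$.
  If it does not, then
  \begin{equation}\label{eq:stratum}
    |\check q_N(z)-q(z)|\le r(\#_N\tilde xz)
    \qquad\text{for all }N
  \end{equation}
  (trivially so when $\#_N\tilde xz<2$).

  We have excluded $|\mathbf{Z}|+1$ events of total probability at most $\delta$.
  Outside them, \eqref{eq:key} gives \eqref{eq:core}.
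\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anytime}]
  Keep \eqref{eq:stratum}, and take $m=\llfloor N\rrfloor$ in \eqref{eq:key}.
  For each $k\ge1$, apply \eqref{eq:H} at level $\alpha/(1.65k^2)$
  to the mean of $q(Z_1),\dots,q(Z_{2^k})$.
  Outside an event of probability at most $\alpha$,
  the first term of \eqref{eq:key} is then at most $r(N)$ in absolute value
  for all $N\ge2$, and this is trivial for $N=1$.
  The excluded probability is again at most $(|\mathbf{Z}|+1)\alpha=\delta$.
\end{proof}

\section{Proof for Sect.~\ref{sec:necessity}}
\label{app:lower}

The padding of the data and the stopping strategy in the following proof
are taken from \cite[Appendix~B]{VW}.
The remaining steps replace both the passage to an infinite horizon made there
and the appeal to \cite{DH}.

\begin{proof}[Proof of Theorem~\ref{thm:necessity}]
  We use only two values of each of $X$ and $Y$,
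  and call them $0$ and $1$, with $\tilde x=y=1$.
  For $j\ge2$ put
  \[
    p_j:=\frac{1+2^{-j}}2,
    \qquad
    n_j:=\lfloor4^j\ln j\rfloor.
  \]
  Since $\sqrt{(\ln\ln n_j)/n_j}\sim2^{-j}$,
  by \eqref{eq:f} there is $j_0\ge2$, depending only on $f$, such that
  \begin{equation}\label{eq:gap}
    f(n_j)<2^{-j-2}=p_j-p_{j+1}
    \qquad\text{for all }j\ge j_0.
  \end{equation}

  Suppose that the intervals output by $C_N$
  always have length at most $f(\#\tilde x)$.
  For $\omega\in\{0,1\}^N$ and $1\le n\le N$, the interval
  \[
    I_n(\omega):=C_N\bigl((1,\omega_1),\dots,(1,\omega_n),(0,0),\dots,(0,0)\bigr)
  \]
  then has length at most $f(n)$.
  For $j\in J:=\{j\ge j_0:n_j\le N\}$, let
  \[
    A_j:=\{\omega:p_j\in I_n(\omega)\text{ for all }n\le n_j\}.
  \]
  These events are disjoint.
  Indeed, if $\omega\in A_i\cap A_j$ and $i<j$,
  then $I_{n_i}(\omega)$ contains both $p_i$ and $p_j\le p_{i+1}$,
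  contrary to \eqref{eq:gap}.

  Let $B_p$ be the distribution of $N$ IID bits with expectation $p$.
  We claim that $B_{p_j}(A_j)\ge1-\delta$.
  Draw $\omega$ from $B_{p_j}$ and let $Y_n:=X_n\omega_n$, so that $\theta=p_j$.
  Choose $X_n=1$ up to and including the first step $n$ with $p_j\notin I_n(\omega)$,
  if there is one, and choose $0$ afterwards.
  Each choice depends only on past observations.
  If $\omega\notin A_j$, the output of $C_N$ is that interval $I_n(\omega)$,
  which misses $\theta$.
  This proves the claim.

  The event $A_j$ depends only on the first $n_j$ bits.
  On them, the density of $B_{p_j}$ with respect to $B_{1/2}$ is
  $L_j:=\prod_{n\le n_j}\bigl(1+2^{-j}(2\omega_n-1)\bigr)$.
  With expectations taken under $B_{1/2}$,
  we have $\E L_j^2=(1+4^{-j})^{n_j}\le j$,
  and the Cauchy--Schwarz inequality gives
  \[
    (1-\delta)^2
    \le B_{p_j}(A_j)^2
    =\bigl(\E L_j1_{A_j}\bigr)^2
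    \le j\,B_{1/2}(A_j).
  \]
  Dividing by $j$ and summing over the disjoint events, we obtain
  \[
    (1-\delta)^2\sum_{j\in J}\frac1j\le1.
  \]
  As $N\to\infty$, the set $J$ increases to $\{j_0,j_0+1,\dots\}$,
  so this inequality fails for all sufficiently large $N$.
\end{proof}

\end{document}
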